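\documentclass[11pt,letterpaper]{article}
\usepackage[in]{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\N}{\mathcal N}
\newcommand{\FI}{\mathcal I}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\Rep}{\mathrm{Rep}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}

\title{Robust Regression via a Lossless Reduction to Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the linear model $y_i=\ps{x_i}{\theta^*}+\xi_i$ with i.i.d.\ noise of unknown law, for instance Gaussian noise plus oblivious outliers in any proportion $\eta<1$. We give a polynomial-time procedure that turns the responses into a dataset which is close, in total variation, to one with the same parameter and \emph{Gaussian} noise. The variance of this noise is $(1+o(1))/\FI$, where $\FI$ is the Fisher information of the unknown law, and no smaller variance is possible. For Gaussian noise with oblivious outliers we also give the reverse reduction with the same constant. Algorithms, confidence sets and lower bounds therefore transfer between the clean and the corrupted model, with their sharp constants. The result holds for every centred design whose leverages are smaller than a power of $1/\log n$, and a logarithmic condition of this kind is necessary. The dimension $d$ can thus be as large as $n/\mathrm{polylog}(n)$, whereas classical Gaussian approximation in total variation fails in general when $d^2\gg n$. The proof replaces a small random set of scores by values that cancel the non-Gaussianity of all the others.
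\end{abstract}

\section{Introduction}

Much of the exact theory of linear regression is about Gaussian noise: confidence ellipsoids, simultaneous tests, shrinkage and sharp minimax constants. When the responses contain gross errors, these results have to be rebuilt one at a time, usually for a particular robust loss and with worse constants.

A standard model for such errors is the oblivious one,
\[
y=\ps{x}{\theta^*}+\varepsilon+b ,
\]
where $\varepsilon\sim\N(0,\sigma^2)$ and the outlier $b$ is independent of $(x,\varepsilon)$, is non-zero with probability $\eta<1$, and is otherwise arbitrary. For Gaussian features, Pesme and Flammarion \cite{PF20} observed that the expected gradient of the $\ell_1$ loss is a scalar multiple of the least-squares gradient. They deduced that averaged SGD has a leading variance term of order $\sigma^2d/((1-\tilde\eta)^2n)$, where $1-\tilde\eta=\E e^{-b^2/2\sigma^2}$, and they asked whether this factor is the right one. Their identity says that, on average and for one algorithm, the corrupted problem looks like a clean problem with more noise. This suggests a stronger question:
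\begin{quote}
\textit{Is regression with oblivious outliers the same statistical problem as regression with Gaussian noise, and if so at what noise level?}
\end{quote}

We show that it is, up to a factor $1+o(1)$ in the variance, and that the noise level is the inverse Fisher information $1/\FI$ of $\varepsilon+b$. The reduction to Gaussian noise has four properties.
a) It is lossless: the variance is optimal, constant included, for each noise law.
b) It does not know the noise law, which need not be symmetric or have any moment.
c) It applies to arbitrary designs of small leverage.
d) It controls the law of the entire output in total variation, in dimension nearly linear in $n$.

The main difficulty is to obtain a) and d) together, since the central limit theorem does not hold in this range. Consider $d$ groups of $k=n/d$ observations with skewed, light-tailed noise. Each standardised group mean has skewness of order $k^{-1/2}$. Averaging the third Hermite polynomial over the groups detects this skewness once $d\gg k$. So even least squares is at total variation distance $1-o(1)$ from its Gaussian limit when $d^2\gg n$. Our estimator is instead randomised in such a way that its non-Gaussian terms cancel to all orders.

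Section~\ref{sec:setting} sets up the problem. Section~\ref{sec:structure} gives the one-dimensional identity on which the reduction rests. The main results are in Section~\ref{sec:main} and the procedure is in Section~\ref{sec:sketch}. The appendices contain the complete proofs.

\subsection{Related work}

\paragraph{Oblivious outliers.}
Consistent estimators for Gaussian features were given in \cite{TJSO14,BJKK17,SBRJ19}, and an online one in \cite{PF20}. D'Orsi, Novikov and Steurer \cite{dNS21} proved that the Huber estimator has squared error $O(d/(\alpha^2n))$ when the inlier fraction is $\alpha$. General features are treated in \cite{NWL22}, generalised linear models in \cite{DKPT23}, and computational limits of the noiseless case in \cite{DGKLP25}. These works bound errors or sample sizes in terms of the inlier fraction. They do not identify the law of the estimator or the optimal variance for a given adversary.

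\paragraph{Normality and efficiency in growing dimension.}
In fixed dimension, Stone \cite{Sto75} and Bickel \cite{Bic82} attained the variance $1/\FI$ without knowing the noise law. We use their idea of a regularised kernel estimate of the score; see \cite{GLP23} for finite-sample results in terms of a smoothed Fisher information. Huber \cite{Hub73} showed that all contrasts of least squares are asymptotically normal when the maximal leverage $h$ tends to $0$, and raised the analogous question for robust estimators. Results on contrasts were obtained when $hd^2\to0$ \cite{Hub73} and later, roughly, when $d^{3/2}\ll n$ \cite{Por85,Mam89}. Single coordinates can be normal for suitable designs even when $d$ is proportional to $n$ \cite{LBE18}. For the whole vector, $d^2\ll n$ is the familiar limit, both for the central limit theorem \cite{Por86} and for the Bernstein--von Mises theorem \cite{Kat25}.

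\paragraph{Reductions between statistical models.}
The comparison of experiments in total variation is due to Le Cam \cite{LeC64}. The closest result to ours is that of Grama and Nussbaum \cite{GN02}. They prove that nonparametric regression with a known regular noise is asymptotically equivalent to Gaussian regression with variance $1/\FI$. They need smoothness above $1/2$, which means an effective dimension below $\sqrt n$. Allowing a factor $1+o(1)$ in the variance lets us pass this barrier in linear models. Lou, Bresler and Pananjady \cite{LBP24} give efficient entrywise reductions from uniform, Erlang and Laplace noise, at the price of a larger variance. We borrow their device of truncating a signed kernel. Splitting a Gaussian observation into independent ones is also standard in reductions \cite{BBH18}. Borrowing a resource and returning it intact is reminiscent of catalysis in quantum information \cite{JP99}. To our knowledge, no lossless reduction for general designs with $d^2\gg n$ was known, even for a known noise law.

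\section{Problem formulation}\label{sec:setting}

We observe a design $X\in\R^{n\times d}$ with rows $x_i$ and make the following assumptions.
\begin{enumerate}[leftmargin=12mm,label=(\textbf{A.\arabic*}),ref=A.\arabic*]
\item\label{A1} \textbf{Oblivious noise.} $y_i=\ps{x_i}{\theta^*}+\xi_i$, where the $\xi_i$ are i.i.d.\ with an unknown law $P$.
\item\label{A2} \textbf{Centred design.} $X$ is deterministic, $\sum_ix_i=0$, and $H=X^\top X$ is invertible.
\end{enumerate}
A random design independent of the noise is handled by conditioning. An intercept cannot be identified when $P$ is unknown. Centring the design only translates $P$, and none of the quantities below changes under such a translation. We write $\|\theta\|_H^2=\theta^\top H\theta$ and
\[
h=\max_i x_i^\top H^{-1}x_i\ \ge\ d/n .
\]
For Gaussian features with any invertible covariance and $n\ge2d$, the centred design has $h=O((d+\log n)/n)$ with high probability.

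The Fisher information of $P$ is
\begin{equation}\label{eq:fisher}
\FI(P)=\sup_{f\in C_c^1(\R)}\ \E\big[2f'(\xi)-f(\xi)^2\big]\in(0,\infty].
\end{equation}
It is finite exactly when $P$ has an absolutely continuous density $p$ with $\int p'^2/p<\infty$, and it then equals this integral \cite{Hub64}.

The non-asymptotic result uses a resolution $s>0$ and a number $L$, both given to the algorithm.
\begin{enumerate}[leftmargin=12mm,label=(\textbf{A.\arabic*}),ref=A.\arabic*,start=3]
\item\label{A3} \textbf{Small leverage.} $h\le L^{-50}$ and $L\ge\max(L_0,\log n)$, where $L_0$ is an absolute constant.
\item\label{A4} \textbf{Crude scale.} $\sup_t\PP(|\xi-t|\le s)\ge1/L$ and $\|\theta^*\|_H\le se^{L}$.
\end{enumerate}
Let $p_s$ be the density of $P*\N(0,2s^2)$. The information visible at this resolution is
\[
\FI_{s,L}(P)=\int\frac{p_s'(t)^2}{p_s(t)+1/(sL^2)}\,dt .
\]

Throughout, $G,G',G_i$ are fresh standard Gaussian variables with density $\varphi$, and $C$ is an absolute constant which may change from line to line. We write $\Delta(\nu,\nu')$ for the Kolmogorov distance between two laws on $\R$, and $H_S=\sum_{i\in S}x_ix_i^\top$. We fix
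\begin{equation}\label{eq:params}
\lambda=L^{-2},\quad \gamma=L^{-6},\quad A=L^{33},\quad \delta=L^{-40},\quad \kappa=\sqrt{2/A},\quad v=\frac1{2A+1}.
\end{equation}
We have not optimised these exponents.

\section{Gaussian splitting and structure of the score}\label{sec:structure}

We treat Gaussian information as a resource. A \emph{token of precision} $M\succeq0$ for a parameter $\theta$ is a vector with law $\N(M\theta,M)$. A \emph{query of precision} $t$ at $x$ is a scalar with law $\N(t\ps x\theta,t)$; multiplied by $x$, it is a token of precision $txx^\top$. Adding independent tokens adds their precisions, and this operation can be undone.

\begin{lemma}\label{lem:split}
Let $M\succ0$ and $0\preceq M_1\preceq M$. A token of precision $M$ can be split, without knowing $\theta$, into independent tokens of precisions $M_1$ and $M-M_1$.
\end{lemma}

For a law $\nu$ on $\R$, define the smoothed density, the regularised score and its information by
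\[
q_\nu=\nu*\varphi,\qquad \psi_\nu=-\frac{q_\nu'}{q_\nu+\lambda},\qquad J(\nu)=\int\frac{q_\nu'^2}{q_\nu+\lambda}.
\]

\begin{lemma}\label{lem:score}
For $L\ge L_0$ and all laws $\nu,\nu'$:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\|\psi_\nu\|_\infty\le L/2$, $\ \|\psi_\nu'\|_1\le2L^2$, and $\int\psi_\nu^2q_\nu\le\int\psi_\nu'q_\nu=J(\nu)\le1$;
\item $J(\nu')\ge J(\nu)-3L^3\Delta(\nu,\nu')$;
\item if $\|q_\nu\|_\infty\ge2\lambda$, then $J(\nu)\ge\|q_\nu\|_\infty^2/2$.
\end{enumerate}
\end{lemma}

Now fix a law $\hat\nu$, which will be an estimate of the smoothed noise law. Put $\psi=\psi_{\hat\nu}$, $a=J(\hat\nu)$, $\mu=\int\psi q_{\hat\nu}$ and $\tau^2=a-\int(\psi-\mu)^2q_{\hat\nu}\in[0,1]$. The \emph{randomised score}, and its bias under a law $\nu$, are
\[
Z(t)=\psi(t)-\mu+\tau G',\qquad \beta_\nu=\int\psi q_\nu-\mu .
\]
When $\zeta\sim\hat\nu$ and $m$ is small, $Z(m+\zeta+G)$ has nearly the mean and variance of $\N(am,a)$. Its law may be far from Gaussian. We now build a variable that makes up for the difference.

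For $w\in\R$, let $Y\sim\N(w,1-v)$ and $\zeta\sim\nu$ be independent, and set
\[
D_0=aY+\sqrt{a-a^2}\,G'-Y/2,\qquad D_\nu=Z(\zeta+Y)-\beta_\nu-Y/2 .
\]
With $g_u(z)=\varphi(u-\kappa z)/\varphi(u)$, define
\begin{equation}\label{eq:r}
r_\nu(u\mid w)=\frac{\E g_u(D_0)-(1-\delta)\,\E g_u(D_\nu)}{\delta}.
\end{equation}
The function $r_\nu(\cdot\mid w)\varphi$ has integral $1$. Despite the division by $\delta$, it is positive on all but a negligible set.

\begin{lemma}\label{lem:positive}
Let $L\ge L_0$, $|u|\le L$ and $|w|\le\kappa L$. For all laws $\hat\nu$ and $\nu$,
\[
|r_{\hat\nu}(u\mid w)-1|\le\tfrac14,\qquad |r_\nu(u\mid w)-r_{\hat\nu}(u\mid w)|\le CL^{12}\Delta(\nu,\hat\nu).
\]
\end{lemma}

When $\Delta(\nu,\hat\nu)\le L^{-13}$, we can therefore define the \emph{replacement}
\[
\Rep_\nu(Q)=Q/2+U/\kappa,\qquad\text{where $U$ has density proportional to } r_\nu(u\mid vQ)\varphi(u)\mathbf 1_{|u|\le L}.
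\]
If $|vQ|>\kappa L$ we take $U=0$. The following identity is the core of the paper.

\begin{lemma}\label{lem:exchange}
Let $L\ge L_0$, $|m|\le\kappa$ and $\Delta(\nu,\hat\nu)\le L^{-13}$. Let $K\sim\N(Am,A)$, $Q\sim\N((2A+1)m,2A+1)$ and $\zeta\sim\nu$ be independent. Then the mixture
\[
(1-\delta)\,\Law\big(K+Z(m+\zeta+G)-\beta_\nu\big)+\delta\,\Law\big(\Rep_\nu(Q)\big)
\]
is within total variation distance $e^{-L^2/4}$ of $\N((A+a)m,A+a)$.
\end{lemma}

In the first branch, a non-Gaussian score takes the place of a query of precision $a$, and the large Gaussian term $K$ is left intact. In the second branch, a precision of order $A$ is spent. The average cost is of order $\delta A=L^{-7}$, which will be much smaller than the gain $a$.

\section{Equivalence guarantee}\label{sec:main}

\begin{theorem}\label{th:main}
Let \textup{(\ref{A1})--(\ref{A4})} hold. A randomised polynomial-time algorithm, given $(X,y,s,L)$, returns $\hat\theta\in\R^d$ and $\hat a>0$ such that
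\[
\TV\Big(\Law\big(\hat a,\ \sqrt{\hat a}\,H^{1/2}(\hat\theta-\theta^*)\big),\ \Law(\hat a)\otimes\N(0,I_d)\Big)\le\frac1L ,
\]
and $\hat a\ge(1-1/L)\,\FI_{s,L}(P)$ with probability at least $1-1/L$.
\end{theorem}

Running time is counted in real arithmetic. The bound is uniform over noise laws satisfying (\ref{A4}), so the inlier fraction may vanish as a small power of $h$. From $\hat\theta$ we recover a full dataset,
\begin{equation}\label{eq:regen}
\tilde y=X\hat\theta+\hat a^{-1/2}(I_n-XH^{-1}X^\top)\,\Gamma,\qquad \Gamma\sim\N(0,I_n).
\end{equation}
Up to the same error, its law given $\hat a$ is $\N(X\theta^*,I_n/\hat a)$. For a fixed noise law, both parameters can be read off the design, as $L=h^{-1/50}$ and $s=L^{-1/2}$. This gives the first half of the next theorem.

\begin{theorem}\label{th:equiv}
Fix a law $P$ and a number $B\ge1$. Consider a sequence of problems satisfying \textup{(\ref{A1})} and \textup{(\ref{A2})} with $h\log^{50}n\to0$. The following hold uniformly over $\|\theta^*\|_H\le n^B$.
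\begin{enumerate}[label=(\roman*)]
\item For every $0<a_-<\FI(P)$, a randomised polynomial-time map that does not use $P$ sends $y$ to a vector whose law is within total variation $o(1)$ of $\N(X\theta^*,I_n/a_-)$.
\item Suppose that $\xi=\varepsilon+b$, with $\varepsilon\sim\N(0,\sigma^2)$, $\sigma>0$ and $b$ independent of $\varepsilon$. For every $a_+>\FI(P)$, a randomised map that uses $P$ sends a sample of $\N(X\theta^*,I_n/a_+)$ to a vector whose law is within total variation $o(1)$ of that of $y$.
\end{enumerate}
\end{theorem}

\paragraph{Transfer of guarantees.}
Take any parameter sets $\Theta_n\subset\{\|\theta\|_H\le n^B\}$ and any losses with values in $[0,1]$. Let $\mathfrak R_n(P)$ be the minimax risk under the noise law $P$. For Gaussian noise with oblivious outliers, composing an estimator with the two maps gives
\[
\mathfrak R_n\big(\N(0,1/a_+)\big)-o(1)\ \le\ \mathfrak R_n(P)\ \le\ \mathfrak R_n\big(\N(0,1/a_-)\big)+o(1)
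\]
whenever $a_-<\FI(P)<a_+$. The lower bound holds even if $P$ is known. For the upper bound one runs the Gaussian method, unchanged, on the transformed responses. In the same way, every confidence set or multiple-testing procedure for the Gaussian model with known variance keeps its level up to $o(1)$.

\paragraph{The price of the outliers.}
Take the Gaussian features of \cite{PF20}, a fixed outlier law and $d\le n/\log^{51}n$. The prediction error of $\hat\theta$ is then at most $(1+o(1))\chi^2_d/(n\,\FI(P))$ with probability tending to one. The exact price of a given adversary is thus $1/(\sigma^2\FI(P))$. By Cauchy--Schwarz,
\[
\FI(P)\ge\Big(\int|p'|\Big)^2\ge4p(0)^2=\frac2\pi\,\frac{(1-\tilde\eta)^2}{\sigma^2},
\]
so this price never exceeds $\frac\pi2(1-\tilde\eta)^{-2}$. It can be much smaller. If the non-zero outliers are $\N(0,t^2)$ and $t\to\infty$, then \eqref{eq:fisher} and the convexity of $\FI$ give $\FI(P)\to(1-\eta)/\sigma^2$. This is the performance of an oracle that discards the outliers.

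\paragraph{Optimality.}
The threshold $\FI(P)$ is sharp for every noise law, and the condition $h\to0$ alone would not be enough.

\begin{proposition}\label{prop:lower}
The following hold even for maps that use $P$ and have unlimited running time.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item For any $P$ and any designs, the conclusion of Theorem~\ref{th:equiv}(i) fails if $a_->\FI(P)$.
\item Let $\xi=\varepsilon+b$, where $b$ is Cauchy with probability $\eta>0$ and zero otherwise. If $k=o(\log n)$ is even and divides $n$, there is a centred design with $h=1/k$ for which that conclusion fails for every $a_->0$.
\end{enumerate}
\end{proposition}

\section{Sketch of proof}\label{sec:sketch}

By a change of coordinates we assume from now on that $H=I_d$. Then $\|x_i\|^2\le h$ and $1\le d\le nh$, so that $n\ge L^{50}$.

The main step uses corrupted data to turn a weak token into a much stronger one. Its inputs are two disjoint index sets $S,S'$ and a token for $\theta^*$ of precision $\gamma I_d$, independent of their responses. All tokens and queries below are split off this input token.

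\medskip\noindent\textbf{Amplification.}
\begin{enumerate}[itemsep=1pt]
\item \emph{Pilot.} Take a token of precision $(\gamma/4)I_d$ and divide it by $\gamma/4$ to obtain $\theta_0$. Subtract $\ps{x_i}{\theta_0}$ from each response, and $M\theta_0$ from each later token of precision $M$. The parameter is now $\theta=\theta^*-\theta_0$.
\item \emph{Noise samples.} For $j\in S'$, subtract from $y_j$ a query of precision $1$ at $x_j$. The results $\zeta_j$ are exactly i.i.d.\ with law $\nu=P*\N(0,1)$. Let $\hat\nu$ be their empirical law, and define $a$, $Z$ and $\Rep_{\hat\nu}$ as in Section~\ref{sec:structure}.
\item \emph{Marks.} Put each $i\in S$ in a set $R$ independently with probability $\delta$. If $H_R\not\preceq2\delta I_d$, return $a$ and $W=0$.
\item \emph{Scores.} For $i\in S\setminus R$, set $z_i=Z(y_i+\sqrt2\,G_i)$. For $i\in R$, take a query $Q_i$ of precision $2A+1$ at $x_i$ and set $z_i=\Rep_{\hat\nu}(Q_i)$.
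\item \emph{Output.} Take a token $V$ of precision $(\gamma/4)I_d-AH_R$. With $M=aH_S+(\gamma/4)I_d$, return $a$ and
\[
W=\sum_{i\in S}z_ix_i+V+M\theta_0 .
\]
\end{enumerate}

Without the marks, this is essentially one Newton step on an estimated likelihood. The marks make its output Gaussian.

\begin{lemma}\label{lem:amplify}
Let \textup{(\ref{A1})--(\ref{A3})} hold with $H=I_d$, and suppose that
\begin{equation}\label{eq:batch}
H_{S'}\preceq2L^{-7}I_d,\qquad |S'|\ge nL^{-7}/2,\qquad \Big\|\sum_{i\in S}x_i\Big\|^2\le L^2d .
\end{equation}
Then the input token suffices for all the steps. With probability at least $1-3e^{-2L}$ over $\theta_0$ and $(\zeta_j)$, we have $a\ge J(\nu)-L^{-17}$ and the conditional law of $W$ is within total variation $CL^{-4}$ of $\N(M\theta^*,M)$.
\end{lemma}

The proof is a Lindeberg argument. We start from an ideal token of precision $M$ and exchange its summands one by one using Lemma~\ref{lem:exchange}. Each exchange borrows a Gaussian term $K$ from a common reserve of precision $(\gamma/4)I_d$, and returns it unless the index is marked. Each exchange has an exponentially small error, so we can add up $n$ of them. The errors caused by estimating $\nu$ are larger, but they add up in Kullback--Leibler divergence and only over the marked indices.

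To obtain a first token, we observe that a token of very small precision is indistinguishable from pure noise. We start from pure noise and amplify $O(L)$ times on small batches, halving the scale each time. The last round uses almost all the data, which gives Theorem~\ref{th:main}. Theorem~\ref{th:equiv}(ii) runs the same idea backwards: each response is generated from a very precise query, and the unused information is returned to the reserve.

\section{Conclusion}

For designs of small leverage, linear regression with oblivious outliers is equivalent to Gaussian regression at the inverse Fisher information, up to a factor $1+o(1)$ in the variance. The reduction to the Gaussian model is efficient and needs no knowledge of the outlier law.

The result has limits. The exponent $50$ makes it a theoretical statement, while Proposition~\ref{prop:lower} only shows that the exponent cannot be smaller than $1$. The procedure reads each response once, but it needs the Gram matrix in advance and does not have the $O(d)$ memory of SGD. Finding the right power of $\log n$, and treating structured models with $d>n$, are natural next questions.

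\appendix

\section{Results on the score and the replacement}

The standard facts (T1)--(T5) are stated in Appendix~\ref{app:tools}. Numerical inequalities are understood for $L\ge L_0$.

\paragraph{Proof of Lemma~\ref{lem:split}.}
Given the token $W$, let $W_1$ be $M_1M^{-1}W$ plus an independent $\N(0,M_1-M_1M^{-1}M_1)$ vector, and let $W_2=W-W_1$. Then $W_1$ has mean $M_1\theta$, and $\mathrm{Cov}(W_1)=\mathrm{Cov}(W_1,W)=M_1$. So the jointly Gaussian vectors $W_1$ and $W_2$ are independent and have the required laws. \qed

\paragraph{Proof of Lemma~\ref{lem:score}.}
Write $q=q_\nu$ and $f=\psi_\nu$.

(i) By Cauchy--Schwarz, $q'^2\le q\cdot(\nu*(t^2\varphi))$. The function $t^2\varphi(t)$ is at most $1$ and has integral $1$. Hence $q'^2\le q$ and $\int q'^2/q\le1$. This gives $|f|\le\sqrt q/(q+\lambda)\le L/2$ and $J(\nu)\le1$. Next,
\[
f'=-\frac{q''}{q+\lambda}+\frac{q'^2}{(q+\lambda)^2},\qquad\text{so}\qquad\|f'\|_1\le\frac{\|\varphi''\|_1+1}\lambda\le2L^2 .
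\]
Integration by parts gives $\int f'q=J(\nu)=\int f^2(q+\lambda)\ge\int f^2q$.

(ii) Let $\tilde q=q_{\nu'}$. Pointwise, $\tilde q'^2/(\tilde q+\lambda)\ge-2f\tilde q'-f^2(\tilde q+\lambda)$. Therefore
\[
J(\nu')\ge2\int f'\tilde q-\int f^2(\tilde q+\lambda),
\]
with equality when $\nu'=\nu$. By (T2), $\|\tilde q-q\|_\infty\le\Delta$ and $|\int f^2(\tilde q-q)|\le\|(f^2)'\|_1\Delta\le2L^3\Delta$. Thus $J(\nu')\ge J(\nu)-(4L^2+2L^3)\Delta$.

(iii) We have $\int_{q\ge\lambda}|q'|\ge2(\|q\|_\infty-\lambda)\ge\|q\|_\infty$ and $\int_{q\ge\lambda}(q+\lambda)\le2$. Cauchy--Schwarz concludes. \qed

\paragraph{Proof of Lemma~\ref{lem:positive}.}
The $k$th derivative of $g_u$ is $\kappa^k\mathrm{He}_k(u-\kappa z)g_u(z)$, where $\mathrm{He}_k$ is the Hermite polynomial. Also $g_u(z)\le e^{L\kappa|z|}$ and $2L^2\kappa\le1$. Hence
\begin{equation}\label{eq:gder}
|g_u^{(k)}(z)|\le C(\kappa L)^ke^{|z|/L},\qquad k\le3 .
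\end{equation}
For every value of $\zeta$, the variables $D_0$, $D_\nu$ and $D_\nu+\beta_\nu$ are bounded in absolute value by $\bar D=2L+|G'|+2|Y|$. Moreover $\E[\bar D^ke^{\bar D/L}]\le CL^k$ for $k\le3$.

\emph{First inequality.} We compare the first two moments of $D_{\hat\nu}$ and $D_0$. Let $F(w,v)=\E\psi(\zeta+Y)$ with $\zeta\sim\hat\nu$. Then $F(0,0)=\mu$ and $\partial_wF(0,0)=a$. Since $F$ is a Gaussian smoothing of a function bounded by $L$, its derivatives of order at most two are bounded by $CL$ for $v\le1/2$. Therefore
\[
|\E D_{\hat\nu}-\E D_0|=|F(w,v)-\mu-aw|\le CL(w^2+v)\le C\kappa^2L^3 .
\]
If $Y$ were standard Gaussian, both $Z(\zeta+Y)$ and $aY+\sqrt{a-a^2}\,G'$ would have second moment $a$ and covariance $a$ with $Y$. For the former this follows from the choice of $\tau$ and Gaussian integration by parts. The second moments of $D_{\hat\nu}$ and $D_0$ would then be equal. Their conditional second moments given $Y$ are at most $C(L^2+Y^2)$, and $\chi^2(\N(w,1-v)\,\|\,\N(0,1))\le C(w^2+v^2)$. By Cauchy--Schwarz,
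\[
|\E D_{\hat\nu}^2-\E D_0^2|\le CL^2(|w|+v)\le C\kappa L^3 .
\]
Taylor's formula at $0$ and \eqref{eq:gder} now give
\[
|\E g_u(D_{\hat\nu})-\E g_u(D_0)|\le C\kappa^3L^6,\qquad |\E g_u(D_0)-1|\le C\kappa L^2 .
\]
Since $\kappa^2/\delta=2L^7$, we obtain $|r_{\hat\nu}-1|\le C\kappa L^{13}\le1/4$.

\emph{Second inequality.} Let $\Delta=\Delta(\nu,\hat\nu)$. By (T2),
\begin{equation}\label{eq:beta}
|\beta_\nu|\le2L^2\Delta .
\end{equation}
Write $g_u(z)=1+u\kappa z+\tilde g(z)$. For the linear part,
\[
\E D_\nu-\E D_{\hat\nu}=\int f_1\,d(\nu-\hat\nu),\qquad f_1(t)=\E\psi(t+Y)-\E\psi(t+G).
\]
Here $\|f_1'\|_1\le2\|\psi'\|_1\TV(\N(w,1-v),\N(0,1))\le C\kappa L^3$. So the linear part contributes at most $C\kappa^2L^4\Delta$ to $|\E g_u(D_\nu)-\E g_u(D_{\hat\nu})|$.

For the remainder, \eqref{eq:gder} gives $|\tilde g'(z)|\le C(\kappa L)^2|z|e^{|z|/L}$. The function $f_2(t)=\E\tilde g(Z(t+Y)-Y/2)$ therefore satisfies $\|f_2'\|_1\le C\kappa^2L^3\|\psi'\|_1\le C\kappa^2L^5$. We have $\E\tilde g(D_{\hat\nu})=\int f_2\,d\hat\nu$, while $|\E\tilde g(D_\nu)-\int f_2\,d\nu|\le C\kappa^2L^3|\beta_\nu|$. By (T2) and \eqref{eq:beta}, the remainder contributes at most $C\kappa^2L^5\Delta$. Dividing by $\delta$ gives the claim. \qed

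\paragraph{Proof of Lemma~\ref{lem:exchange}.}
The statement only concerns laws, so we may realise the variables as follows. Let $Y\sim\N(m,1)$, let $K'$ be an independent copy of $K$, and put $Q=K+K'+Y$. Given $Q$, the law of $Y$ is $\N(w,1-v)$ with $w=vQ$. Moreover
\[
K=\frac Q2-\frac Y2+\frac{K-K'}2 ,
\]
and the last term is $\N(0,\kappa^{-2})$ and independent of $(Q,Y)$.

Let $Z_0=aY+\sqrt{a-a^2}\,G'$ and $Z_1=Z(\zeta+Y)-\beta_\nu$. Then $K+Z_0\sim\N((A+a)m,A+a)$, and $K+Z_1$ has the first law in the mixture. Given $Q$, the variables $\kappa(K+Z_0-Q/2)$ and $\kappa(K+Z_1-Q/2)$ are distributed as $G+\kappa D_0$ and $G+\kappa D_\nu$. Their densities are $\varphi(u)\E g_u(D_0)$ and $\varphi(u)\E g_u(D_\nu)$. By \eqref{eq:r}, the mixture would thus be exactly the law of $K+Z_0$ if $U$ had the signed density $r_\nu(\cdot\mid w)\varphi$.

It remains to bound the effect of truncation. This signed density has $L^1$ norm at most $2/\delta$. Since $w\sim\N(m,v)$ with $v\le\kappa^2/4$, we have $\PP(|w|>\kappa L)\le e^{-L^2}$. When $|w|\le\kappa L$, the signed density is positive on $[-L,L]$ by Lemma~\ref{lem:positive}. Restricting it to this interval and normalising changes it in $L^1$ by at most
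\[
2\int_{|u|>L}|r_\nu|\varphi\le\frac4\delta\,\PP\big(|G|+\kappa\bar D>L\big)\le\frac{e^{-L^2/3}}{\delta}.
\]
These errors enter the mixture with weight $\delta$, which proves the lemma. \qed

\section{Proof of the reduction to Gaussian noise}

\paragraph{Proof of Lemma~\ref{lem:amplify}.}
Steps 1 and 2 use a precision of at most $(\gamma/4+2L^{-7})I_d$. Let $\mathcal E=\{H_R\preceq2\delta I_d\}$. On $\mathcal E$, steps 4 and 5 use
\[
(\gamma/4)I_d+(A+1)H_R\preceq(\gamma/4+3L^{-7})I_d ,
\]
and the precision of $V$ is at least $(\gamma/8)I_d$. The total is less than $\gamma I_d$. By Lemma~\ref{lem:split}, we may therefore treat all tokens and queries as fresh independent draws given the marks. For the analysis we define the $z_i$ in this way on $\mathcal E^c$ as well. By (T3), $\PP(\mathcal E^c)\le de^{-\delta/(3h)}\le e^{-L}$.

Let $m_i=\ps{x_i}{\theta}$. Each $m_i$ is a centred Gaussian with standard deviation at most $\sqrt{4h/\gamma}\le\kappa/L$. By a union bound over $n\le e^L$ indices and (T1), with probability at least $1-3e^{-2L}$,
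\begin{equation}\label{eq:good}
\max_i|m_i|\le\kappa,\qquad \Delta^2:=\Delta(\nu,\hat\nu)^2\le L/|S'|\le2L^8/n .
\end{equation}
We condition on $\theta_0$ and $(\zeta_j)$ satisfying \eqref{eq:good}. As $n\ge L^{50}$, we have $\Delta\le2L^{-21}$, and Lemma~\ref{lem:score}(ii) gives $a\ge J(\nu)-L^{-17}$. We compare $W-M\theta_0$ with $\N(M\theta,M)$ in three steps.

\emph{Step 1: using the true law in the replacements.} Replace $\Rep_{\hat\nu}$ by $\Rep_\nu$ at all marked indices. By Lemma~\ref{lem:positive}, for each $Q_i$ the two laws of $U$ have a density ratio $1+O(L^{12}\Delta)$. Their Kullback--Leibler divergence is thus at most $CL^{24}\Delta^2$. The indices are independent and each is marked with probability $\delta$. So the total divergence is at most $Cn\delta L^{24}\Delta^2\le CL^{-8}$. By Pinsker's inequality, this step costs $CL^{-4}$ in total variation.

\emph{Step 2: removing the bias.} Replace $z_i$ by $z_i-\beta_\nu$ at all unmarked indices. This translates the output by $-\beta_\nu\sum_{i\in S\setminus R}x_i$. By \eqref{eq:batch}, \eqref{eq:beta} and \eqref{eq:good},
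\[
\E\Big\|\sum_{i\in S\setminus R}x_i\Big\|^2\le L^2d+d\le2nL^{-48},\qquad \beta_\nu^2\le8L^{12}/n .
\]
On $\mathcal E$, the output contains the Gaussian vector $V$, whose covariance is at least $(\gamma/8)I_d$. Conditioning on everything except $V$ and applying (T5), this step costs at most $CL^{-15}$. Call the resulting scores $z_i^*$.

\emph{Step 3: exchanging the summands.} Number the elements of $S$ as $1,\dots,N$. The reserve after $i$ steps is
\[
\Lambda_i=(\gamma/4)I_d-AH_{R\cap\{1,\dots,i\}} .
\]
Let $i_0$ be the largest $i\le N$ such that $\Lambda_{j-1}\succeq Ax_jx_j^\top$ for all $j\le i$. The event $\{i\le i_0\}$ depends only on the marks before $i$. On $\mathcal E$ we have $i_0=N$, because $Ah\le\gamma/8$. With $i'=\min(i,i_0)$, define
\[
W_i=\sum_{j\le i'}z_j^*x_j+V_i,\qquad\text{where $V_i$ is a fresh token of precision }\ \Lambda_{i'}+a\sum_{j>i'}x_jx_j^\top .
\]
Then $W_0\sim\N(M\theta,M)$. On $\mathcal E$, the vector $W_N$ is distributed as $W-M\theta_0$ after the changes of Steps 1 and 2.

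Condition on the marks and scores before $i$. If $i>i_0$, then $W_i$ and $W_{i-1}$ have the same law. Otherwise $W_{i-1}$ is distributed as
\[
\sum_{j<i}z_j^*x_j+V'+\omega\,x_i ,
\]
where $V'$ is a token of precision $\Lambda_{i-1}-Ax_ix_i^\top+a\sum_{j>i}x_jx_j^\top$ and $\omega\sim\N((A+a)m_i,A+a)$ is independent of it. The vector $W_i$ has the same form with another $\omega$:
\begin{itemize}[itemsep=0pt]
\item If $i$ is unmarked, then $V_i$ is distributed as $V'+Kx_i$ with $K\sim\N(Am_i,A)$, so $\omega=K+z_i^*$. The argument $y_i+\sqrt2\,G_i$ of the score is distributed as $m_i+\zeta+G$ with $\zeta\sim\nu$.
\item If $i$ is marked, then $V_i$ is distributed as $V'$, so $\omega=\Rep_\nu(Q_i)$.
\end{itemize}
This is the mixture of Lemma~\ref{lem:exchange}. Hence the laws of $W_i$ and $W_{i-1}$ are within $e^{-L^2/4}$ in total variation, and the whole step costs at most $ne^{-L^2/4}+\PP(\mathcal E^c)\le2e^{-L}$. Adding the three costs proves the lemma. \qed

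\paragraph{Proof of Theorem~\ref{th:main}.}
Let $T=\lceil2L\rceil$ and $s_k=2^{T-k}s$ for $0\le k\le T$.

\emph{Batches.} Assign each index independently to one set: to each of $S_0,\dots,S_{T-1}$ with probability $L^{-3}$, to each of $S_0',\dots,S_T'$ with probability $L^{-7}$, and otherwise to $S_T$. Since $\sum_ix_i=0$, we have $\sum_k\E\|\sum_{i\in S_k}x_i\|^2\le d$. By Markov's inequality, (T3) and the scalar Chernoff bound, the following holds with probability at least $1-2L^{-2}$. Every pair $(S_k,S'_k)$ satisfies \eqref{eq:batch}, and
\[
\tfrac12L^{-3}I_d\preceq H_{S_k}\preceq2L^{-3}I_d\quad(k<T),\qquad\text{hence}\qquad H_{S_T}\succeq(1-5L^{-2})I_d .
\]
We condition on such a partition. Whenever a requested split is impossible, the algorithm stops and returns $\hat\theta=0$ and $\hat a=1$.

\emph{Initialisation.} Round $k$ needs a token for $\theta^*$ of precision $\gamma s_k^{-2}I_d$. For $k=0$ we use a draw from $\N(0,\gamma s_0^{-2}I_d)$. By (T5) and (\ref{A4}), this costs at most $\|\theta^*\|/s_0\le(e/4)^L$ in total variation.

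\emph{Rounds.} In round $k$, divide the responses by $s_k$ and multiply the token by $s_k$. It becomes a token for $\theta^*/s_k$ of precision $\gamma I_d$. Run the amplification on $(S_k,S_k')$. The relevant law is $\nu_k=\Law(\xi/s_k+G)$. The density of $\N(0,2)$ exceeds $1/5$ on $[-1,1]$, so (\ref{A4}) gives $\|q_{\nu_k}\|_\infty\ge1/(5L)$. By Lemma~\ref{lem:score}(iii), $J(\nu_k)\ge1/(50L^2)$.

For $k<T$, on the event of Lemma~\ref{lem:amplify} we have $M\succeq aH_{S_k}\succeq(L^{-5}/102)I_d\succeq4\gamma I_d$. Split off a token of precision $4\gamma I_d$ and divide it by $s_k$. Up to total variation $CL^{-4}$, this is a token for $\theta^*$ of precision $\gamma s_{k+1}^{-2}I_d$. It is independent of the responses in later batches, so the errors of the rounds add up.

For $k=T$, put $\hat a=(1-5L^{-2})a/s^2$. Split off a token of precision $s^2\hat aI_d$ and divide it by $s\hat a$ to obtain $\hat\theta$. If the token is exact, then $\hat\theta\sim\N(\theta^*,I_d/\hat a)$ given $\hat a$. A change of variables gives $J(\nu_T)=s^2\FI_{s,L}(P)$. So $\hat a\ge(1-1/L)\FI_{s,L}(P)$ on the event of Lemma~\ref{lem:amplify}.

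All errors and failure probabilities sum to at most $2L^{-2}+(e/4)^L+C(T+1)L^{-4}\le1/(2L)$. Replacing the law of $\hat a$ in the idealised run by its actual law at most doubles this bound.

\emph{Running time.} Apart from linear algebra, the algorithm evaluates $a$, $\mu$, $\tau$ and $r_{\hat\nu}$. These are explicit integrals in at most two variables, with smooth integrands and Gaussian tails. Quadrature computes them to any inverse-polynomial accuracy in polynomial time, which changes the law of the output negligibly. Since $3/4\le r_{\hat\nu}\le5/4$ on $[-L,L]$, the variable $U$ is drawn by rejection sampling. \qed

\paragraph{Proof of Theorem~\ref{th:equiv}(i).}
Take $L=h^{-1/50}$ and $s=L^{-1/2}$, so that $L/\log n\to\infty$. Covering a fixed interval of mass at least $1/2$ by $O(1/s)$ intervals of length $2s$ shows that $\sup_t\PP(|\xi-t|\le s)\ge c_Ps$ for some $c_P>0$. Thus (\ref{A3}) and (\ref{A4}) hold for large $n$. For $f\in C^1_c(\R)$, the argument of Lemma~\ref{lem:score}(ii) gives
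\[
\FI_{s,L}(P)\ge\int(2f'-f^2)\,p_s-L^{-3/2}\int f^2\ \longrightarrow\ \E\big[2f'(\xi)-f(\xi)^2\big].
\]
By \eqref{eq:fisher}, $\liminf\FI_{s,L}(P)\ge\FI(P)$. Hence $\hat a\ge a_-$ with probability tending to one. On this event, add $\N(0,(1/a_--1/\hat a)I_n)$ to the vector \eqref{eq:regen}. \qed

\section{Proof of the reverse reduction and of the lower bounds}

\paragraph{Proof of Theorem~\ref{th:equiv}(ii).}
Rescale so that $\sigma=1$. Write $\FI=\FI(P)$ and $a_+=\FI+4\epsilon$. The density $p$ of $\xi$ is smooth and positive. Put $\phi=-(\log p)'$ and $c=-(\log p)''=\phi^2-p''/p$. Then $c(\xi)$ is integrable with mean $\FI$. Fix $y_0$ so large that the bounded function
\[
\bar c(y)=c(y)\mathbf 1_{|y|\le y_0}+\mathbf 1_{|y|>y_0}
\]
satisfies $\E\bar c(\xi)\le\FI+\epsilon$. In this proof, constants may depend on $P$ and $y_0$. We take $L=h^{-1/50}$ and, in place of \eqref{eq:params},
\[
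A=L^{20},\qquad\delta=L^{-25},\qquad v=1/A .
\]

Multiplying the Gaussian responses by $a_+X^\top$ gives a token of precision $a_+I_d$. Spend $L^{-6}I_d$ on a pilot $\theta_0$ and recentre as before. With probability $1-o(1)$, all $m_i=\ps{x_i}{\theta^*-\theta_0}$ satisfy $|m_i|\le\sqrt v$. We condition on such a pilot.

\emph{Generating one response.} Split off a query $Q\sim\N(Am,A)$ at $x_i$, where $m=m_i$, and put $w=vQ$. Draw $Y\sim\N(w,1-v)$ and an independent outlier $b$, and set $y=Y+b$. Then $y$ has exactly the law of $m+\xi$, and $Q-Y$ is a query of precision $A-1$ independent of $y$. Let $\varphi_t$ be the density of $\N(0,t)$ and define
\[
\pi(y\mid Q)=\E\,\varphi_{1-v}(y-w-b),\qquad \tilde\pi(y\mid Q)=p(y)\,\frac{\varphi_{A-c(y)}(Q-\phi(y))}{\varphi_A(Q)} .
\]
The first of these is the conditional density of $y$ given $Q$. We choose a cost $\rho$ and a remainder $K$ as follows.
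\begin{itemize}[itemsep=0pt]
\item If $|y|>y_0$, set $(\rho,K)=(1,Q-Y)$.
\item If $|y|\le y_0$, accept with probability $\min\{1,(1-\delta)\tilde\pi/\pi\}$ and set $(\rho,K)=(c(y),Q-\phi(y))$.
\item If $|y|\le y_0$ and we do not accept, set $(\rho,K)=(A,0)$.
\end{itemize}

We claim that, up to total variation $e^{-L^2/4}$, the remainder $K$ is a query of precision $A-\rho$ given $(y,\rho)$. This is exact in the first and third cases. For the second, expand in $(w,v)$, using the heat equation for $\pi$ and the explicit formula for $\tilde\pi$. Uniformly over $|y|\le y_0$ and $|w|\le1$, both $\log\pi$ and $\log\tilde\pi$ equal
\[
\log p(y)+\phi(y)w-\frac{c(y)w^2}2-\frac v2\big(\phi(y)^2-c(y)\big)+O\big(|w|^3+v|w|+v^2\big).
\]
For $|w|\le L\sqrt v$ the error is $O(L^{-27})=o(\delta)$. On this range the minimum is therefore inactive, and the rejection probability is at most $2\delta$. The joint density of $(y,K)$ on the acceptance event is then
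\[
(1-\delta)\,\tilde\pi(y\mid Q)\,\varphi_A(Q-Am)=(1-\delta)\,p(y)\,e^{\phi(y)m-c(y)m^2/2}\ \varphi_{A-c(y)}\big(K-(A-c(y))m\big).
\]
This has the claimed form. For $|w|>L\sqrt v$ the same expression is an upper bound on the density, and its mass there is at most $e^{-L^2/3}$. The claim follows.

\emph{Generating all responses.} Treat $i=1,\dots,n$ in turn, each time adding $Kx_i$ back to the token. At a total cost of $ne^{-L^2/4}=o(1)$, we may assume that the claim is exact. Given the previous responses and costs, the token before step $i$ then has precision
\[
(a_+-L^{-6})I_d-\sum_{j<i}\rho_jx_jx_j^\top .
\]
As long as this matrix exceeds $AhI_d$, the process can be coupled with a sequence of independent pairs $(y_i,\rho_i)$ in which $y_i$ has the law of $m_i+\xi$.

For that sequence and large $n$, we have $|\rho_i|\le A$ and $\E\rho_i\le\E\bar c(m_i+\xi)+O(\delta A)\le\FI+2\epsilon$. Apply (T4) to the matrices $(\rho_j-\E\rho_j)x_jx_j^\top$, with $\varsigma^2=4A^2h=4L^{-10}$, and take a union bound over $i$. With probability $1-o(1)$, all the sums $\sum_{j<i}\rho_jx_jx_j^\top$ are at most $(\FI+3\epsilon)I_d$. The remaining precision is then at least $(\epsilon-L^{-6})I_d\succ AhI_d$ throughout. We output the responses $y_i+\ps{x_i}{\theta_0}$. \qed

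\paragraph{Proof of Proposition~\ref{prop:lower}.}
(i) Here $\FI=\FI(P)$ is finite and $\|(\sqrt p)'\|_2^2=\FI/4$. So the Hellinger affinity between $P$ and its translate by $m$ is at least $1-m^2\FI/8$. Compare $\theta^*=0$ with a parameter of $H$-norm $t\le1$. The affinity between the two laws of $y$ is at least $1-t^2\FI/8$, and a randomised map cannot decrease it. The affinity between the two Gaussian targets is $e^{-a_-t^2/8}$. Since the affinity is uniformly continuous in total variation, the conclusion of Theorem~\ref{th:equiv}(i) would force $e^{-a_-t^2/8}\ge1-t^2\FI/8$. Letting $t\to0$ gives $a_-\le\FI$.

(ii) Let $d=n/k$. For each basis vector $e_j$, take $k/2$ rows equal to $e_j$ and $k/2$ rows equal to $-e_j$. Then $H=kI_d$ and $h=1/k$. Put $t=\sqrt{3\log n/(a_-k)}$, which tends to infinity. If the map existed, least squares on its output would satisfy $\|\hat\theta-\theta^*\|_\infty\le t$ with probability $1-o(1)$. It would therefore recover every $\theta^*\in\{0,3t\}^d$, and these parameters satisfy $\|\theta^*\|_H\le n$ for large $n$.

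The noise density is at least $c_0/(1+u^2)$ at every point $u$, for some $c_0>0$. Its overlap $\int\min(p,p(\cdot\pm3t))$ is thus at least $c_1/t^2$. The two possible laws of the $k$ responses of a group overlap by at least $(c_1/t^2)^k=n^{-o(1)}$. Under the uniform prior on $\{0,3t\}^d$ the groups are independent. So any estimator recovers $\theta^*$ with probability at most $(1-n^{-o(1)})^d$, which tends to $0$ because $d=n^{1-o(1)}$. This is a contradiction. \qed

\section{Technical tools}\label{app:tools}

\begin{enumerate}[label=(T\arabic*),leftmargin=12mm]
\item If $\hat\nu$ is the empirical law of $N$ i.i.d.\ samples from $\nu$, then $\PP(\Delta(\nu,\hat\nu)>t)\le2e^{-2Nt^2}$ \cite{Mas90}.
\item For absolutely continuous $f$, integration by parts gives $|\int f\,d(\nu-\nu')|\le\|f'\|_1\Delta(\nu,\nu')$. Convolving both laws with the same law does not increase $\Delta$.
\item Suppose that $\sum_ix_ix_i^\top=I_d$ and $\|x_i\|^2\le h$, and let $S$ contain each index independently with probability $f$. Then $\PP(H_S\not\preceq2fI_d)\le de^{-f/(3h)}$ and $\PP(H_S\not\succeq\frac f2I_d)\le de^{-f/(8h)}$ \cite[Theorem 1.1]{Tro12}.
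\item Let $\Xi_j$ be independent, centred, symmetric $d\times d$ matrices. Suppose that $\Xi_j^2\preceq B_j^2$ for fixed symmetric matrices $B_j$ with $\|\sum_jB_j^2\|\le\varsigma^2$. Then $\PP(\lambda_{\max}(\sum_j\Xi_j)\ge t)\le de^{-t^2/(8\varsigma^2)}$ \cite[Theorem 1.3]{Tro12}.
\item For $M\succ0$, Pinsker's inequality gives $\TV(\N(u,M),\N(u',M))\le\|M^{-1/2}(u-u')\|$.
\end{enumerate}

\end{document}
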